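# On Identifiability of the Covariance of a Gaussian Field from Corrupted Spatial Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chakraborty and Lahiri (2019) studied spatial data in which an unknown, fixed proportion of the readings is corrupted and no reference data exist. They left the theory of covariance estimation open. We determine what can be learned about the covariance when the corruption is arbitrary. Consider two Gaussian fields on a bounded region of $\mathbb R^d$ whose spectral densities $f,f'$ decay like the same power and whose difference satisfies a mild regularity condition. For every corrupted proportion $\varepsilon\in(0,1/2)$, the fields can be told apart if and only if $\int|f'/f-1|(1+|\omega|)^{-d}d\omega=\infty$. This replaces the classical criterion for equivalence of Gaussian measures. Under mixed increasing-domain sampling, the same integral determines the tolerable proportion up to constants. Models that cannot be told apart give asymptotically the same kriging. We also find the exact minimax bias curve for the scale of a Matérn field: it is $\log\{1/(1-2\varepsilon)\}/(2\kappa\ell_n)$, where $\ell_n$ is the number of frequency octaves that the sites resolve and $\kappa$ depends only on dimension and smoothness.

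## 1. Introduction

Sensor networks and crowdsourcing produce dense spatial data in which some readings are right, others are wrong, and nobody has marked which. Chakraborty, Lahiri and Wilson (2019) proposed to weight each reading by a veracity score. Chakraborty and Lahiri (2019) analysed this method without reference data, in a model where a fixed proportion of the readings is exact. They showed that the trend is estimated consistently when this proportion exceeds $3/4$, under a symmetry condition on the errors. For the covariance they gave simulations only. These suggest that the number of bad readings matters more than their size.

The question behind that work is which features of a covariance survive a fixed proportion of bad data, whatever method is used. For clean data on a bounded region, the answer comes from the equivalence of Gaussian measures. Two spectral densities with power-law decay cannot be told apart if

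$$\int (f'/f-1)^2\,d\omega<\infty \tag{1.1}$$

(Yadrenko, 1983; Stein, 1999). Zhang (2004) and Anderes (2010) worked out the consequences for the Matérn family.

For corrupted data there are robust variogram and likelihood methods (Cressie and Hawkins, 1980; Genton, 1998; Künsch et al., 2011; Gierse and Fried, 2024). They limit the influence of outliers, but they do not say what the best procedure can achieve. For independent samples, the theory of Huber (1964) and Martin and Zamar (1993) shows that a fixed contamination leaves a fixed bias.

In this paper we find the counterpart of (1.1) for corrupted data. It is

$$\int |f'/f-1|\,\frac{d\omega}{(1+|\omega|)^{d}}<\infty. \tag{1.2}$$

Every octave of frequencies has the same weight in (1.2). Hiding a discrepancy in one octave uses up a proportional share of the corrupted readings, and these shares add over octaves. This gives a dichotomy on a bounded region (Theorem 3.1) and matching bounds on a growing region (Theorem 3.2). For the scale parameter we obtain the whole minimax bias curve with its sharp constant (Theorem 3.3). All results hold in every dimension, for every smoothness, and for irregularly spaced sites.

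Several tools are borrowed. The distance between laws that we use is that of Ornstein (1973), and Papantoni-Kazakos and Gray (1979) applied distances of this kind to robustness. Our procedures are minimum distance rules, as in Donoho and Liu (1988). Proposition 3.1 adapts the sequential coupling of Marton (1986). The constant $\kappa$ arises from approximate superadditivity, as in Hammersley (1962).

Section 2 gives the background. Section 3 states the conditions and the results, Section 4 gives examples, and Section 5 concludes. All proofs are in Appendix A.

## 2. Veracity Methods under Arbitrary Corruption

### 2.1. Formulation

Let $\mathbf Y=(Y(s_1),\dots,Y(s_n))$ be the values of a random field at $n$ sites. Write $d_H$ for the proportion of coordinates in which two vectors differ. We observe a vector $\mathbf Z$ with $d_H(\mathbf Z,\mathbf Y)\le\varepsilon$. The corrupted sites and their values are arbitrary and may depend on $Y$. The additive-multiplicative model of Chakraborty and Lahiri (2019) is a special case, with $\varepsilon=1-q_e$.

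Their score judges one reading against its neighbours. We instead score the whole data set against a model. If $\mathcal T\subset\mathbb R^n$ is a set of clean vectors that are typical of the model, put

$$V(\mathbf Z;\mathcal T)=1-d_H(\mathbf Z,\mathcal T).$$

This is the largest proportion of readings that can be truthful under the model.

### 2.2. Veracity-based inference

Call two models *$\varepsilon$-distinguishable* if some sequence of tests has the following property. Under either model, with probability tending to one, the test is correct for every $\mathbf Z$ with $d_H(\mathbf Z,\mathbf Y)\le\varepsilon$.

Let $\mathsf D_n(Y,Y')$ be the minimum of $E\,d_H(\mathbf Y,\mathbf Y')$ over all couplings of two fields. It satisfies the triangle inequality. We use two elementary facts.

* **(F1)** Suppose that $\mathcal T_n$ and $\mathcal T_n'$ have probability tending to one under the respective models, and that $d_H(\mathcal T_n,\mathcal T_n')>2\varepsilon$. Then choosing the model with the larger veracity distinguishes them.
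* **(F2)** If the models are $\varepsilon$-distinguishable, then $\liminf\mathsf D_n(Y,Y')\ge2\varepsilon$.

Fact (F2) holds because two vectors that differ in at most $2\lfloor\varepsilon n\rfloor$ places can be corrupted into the same vector.

## 3. Asymptotic Limits of Covariance Inference

### 3.1. Model specification

Fix $\nu>0$ and put $\tau=\nu+d/2$. Let $Y,Y'$ be centred stationary Gaussian fields on $\mathbb R^d$ with spectral densities $f,f'$. The octaves are $\Omega_j=\{2^{j-1}<|\omega|\le2^j\}$ for $j\in\mathbb Z$. Let $\Omega_0^*$ be the unit ball, and let $\Omega_j^*=\Omega_j$ for $j\ge1$. Define

$$\Delta_j=\sup_{\Omega_j^*}\,(1+|\omega|)^{2\tau}|f'-f|,\qquad \mathcal J=\int|f'-f|\,(1+|\omega|)^{2\nu}d\omega .$$

The conditions on the model involve constants $A,K\ge1$.

* **(C.1)** Both $(1+|\omega|)^{2\tau}f$ and $(1+|\omega|)^{2\tau}f'$ take values in $[1/A,A]$.
* **(C.2)** Each $\Omega_j^*$, $j\ge0$, contains a ball of radius $2^j/K$ on which $f'-f$ has one sign and $(1+|\omega|)^{2\tau}|f'-f|\ge\Delta_j/K$.

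Condition (C.1) is standard in infill theory. It makes $\mathcal J$ comparable to the integral in (1.2). Condition (C.2) excludes differences made of thin spikes or rapid oscillations, and it gives $\mathcal J\asymp\sum_j\Delta_j$. Under (C.1), it holds if $u=f'/f-1$ is continuous and the functions $u(2^j\cdot)$, each divided by its supremum norm on $\Omega_0$, are uniformly equicontinuous on $\Omega_0$.

### 3.2. Spatial framework and notation

The sites lie in $\mathcal D_n=[0,\lambda_n]^d$, where $\lambda_n$ is an integer and

$$\ell_n=\log_2(n^{1/d}/\lambda_n)\to\infty .$$

The domain is fixed if $\lambda_n=1$, and mixed increasing if $\lambda_n\to\infty$. Let $\mu_n$ be the empirical distribution of the sites.

* **(C.3)** For each $\beta\in(0,1)$, $\sum_Q\big|\mu_n(Q)-|Q|/|\mathcal D_n|\big|\to0$. The sum is over the dyadic cubes in $\mathcal D_n$ of side $2^{-\lfloor\beta\ell_n\rfloor}$.
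* **(C.4)** For each $\beta>1$, the proportion of sites that have another site within distance $2^{-\beta\ell_n}$ tends to zero.

Lattices satisfy both conditions. So do independent uniform sites, almost surely.

We also need a class of fields that is closed under rescaling. Let $\mathcal P$ be the polynomials of degree at most $k=\lceil\tau\rceil$. A *contrast* is a finitely supported signed measure that annihilates $\mathcal P$. For a bounded even function $F\ge0$, let $X_F$ be a centred continuous Gaussian field such that

$$\operatorname{Var}\int X_F\,d\mu=\int|\hat\mu(\omega)|^2|\omega|^{-2\tau}F(\omega)\,d\omega$$

for every contrast $\mu$. Its law is unique modulo $\mathcal P$ (Matheron, 1973). Write $X=X_1$ and $\mathcal F(A)=\{F:1/A\le F\le A\}$.

For a cube $B$ with corner $x_B$ and side $2^{-p}$, put $y^B(u)=2^{p\nu}y(x_B+2^{-p}u)$. Then $X_F^B$ has the law of $X_{F(2^p\cdot)}$ modulo $\mathcal P$. Define

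$$\rho_L(y,y')=\inf_{P\in\mathcal P}\int_{[0,1]^d}\min\{1,2^{\nu L}|y-y'-P|\},\qquad N_L(F,F')=\inf E\,\rho_L(X_F,X_{F'}),$$

where the last infimum is over couplings. Thus $N_L$ measures the volume on which two fields must disagree when $L$ octaves are resolved. It satisfies the triangle inequality. Adding the same independent field to both sides shows that

$$N_L(F+G,F'+G)\le N_L(F,F')\quad\text{for }G\ge0. \tag{3.1}$$

For $v=F'-F$, let $\delta_j=\sup_{\Omega_j}|v|$ and $\|v\|=\sum_{j\in\mathbb Z}\delta_j$. Let $\underline\delta_j$ be the supremum of those $t\geq0$ for which $v\ge t$ throughout, or $v\le-t$ throughout, some ball of radius $2^j/K$ in $\Omega_j$. It is zero if there is no such $t$. Finally, put $I_L=(\sqrt L,L-\sqrt L]$ and $\Psi(x)=1-e^{-\max(x,0)}$.

### 3.3. Distinguishability of two covariance models

The first two propositions bound the cost of disguising one field as another. Neither needs (C.2).

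**Proposition 3.1.** *Under (C.1), there is a coupling such that $P\{Y(x)\ne Y'(x)\}\le C\sum_{j\ge0}\Delta_j$ for every $x$. The constant $C$ depends only on $d,\nu,A$.*

**Proposition 3.2.** *For each $\zeta\in(0,1)$ there are $c>0$ and $L_*$, depending only on $\zeta,d,\nu,A,K$, such that for all $F,F'\in\mathcal F(A)$ and $L\ge L_*$,*

$$N_L(F,F')\ge(1-\zeta)\,\Psi\Big(c\Big\{\sum_{j\in I_L}\underline\delta_j-\zeta\|v\|\Big\}\Big).$$

Proposition 3.2 is the main step, and its point is that $c$ does not depend on $L$. Two paths that agree on a fair part of a small cube are close on all of it. Within such cubes, a discrepancy at a finer scale must be hidden afresh. This argument needs gaps between the scales, and smaller discrepancies need wider gaps. We avoid the resulting loss by using (3.1) to enlarge small discrepancies at each step of an induction.

**Theorem 3.1.** *Let $\lambda_n=1$, assume (C.1)–(C.3), and let $0<\varepsilon<1/2$. Then $f$ and $f'$ are $\varepsilon$-distinguishable if and only if $\mathcal J=\infty$.*

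**Theorem 3.2.** *Let $\lambda_n\to\infty$, assume (C.1)–(C.3), and let $0<\varepsilon\le\varepsilon_0<1/2$. There are $c,C>0$, depending only on $d,\nu,A,K,\varepsilon_0$, such that $f$ and $f'$ are $\varepsilon$-distinguishable if $\mathcal J>C\varepsilon$, and are not if $\mathcal J<c\varepsilon$.*

**Remark 3.1.** The tests use only the upper bounds in (C.1), and they are unaffected by a trend in $\mathcal P$. On a fixed domain any smooth trend is allowed, by Lemma A.1(a).

**Remark 3.2.** Theorem 3.1 needs some condition like (C.2). Suppose that $f$ has a compactly supported covariance, and let $f'=f\{1+\frac12\cos(a\cdot\omega)\}$ with $|a|$ large. Then $\mathcal J=\infty$, but the two fields have the same law on the unit cube.

Stein (1993; 1999, Chapter 4) proved the following for densities satisfying (C.1). Suppose that $f'/f\to1$ at infinity, and that a field with density $f$ is observed exactly along a dense sequence in a bounded region. Then kriging with $f'$ is uniformly asymptotically efficient in that region, and its reported variances are asymptotically correct. The two theorems therefore show that corruption cannot hide what matters for interpolation.

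**Corollary 3.1.** *In the setting of either theorem, suppose that $f$ and $f'$ are not $\varepsilon$-distinguishable for some $\varepsilon<1/2$. Then $f'/f\to1$ at infinity, so the two models give asymptotically the same kriging in Stein's sense.*

Indeed $\mathcal J<\infty$, and hence $\Delta_j\to0$.

### 3.4. Exact minimax bias for the scale parameter

Let $W_L(\theta)=N_L(1,e^{-2\theta})$, which compares $X$ with $e^{-\theta}X$. In this case the cost has an exact limit.

**Proposition 3.3.** *There is a constant $\kappa=\kappa(d,\nu)\in(0,\infty)$ such that $W_\ell(\theta_\ell)\to1-e^{-\kappa t}$ whenever $\ell\to\infty$ and $\ell\theta_\ell\to t\in(0,\infty)$.*

Now let $Y=\sigma Y_0$, where $\sigma\in[\sigma_-,\sigma_+]$ is unknown and $0<\sigma_-<\sigma_+$. Assume that the spectral density $f_0$ of $Y_0$ satisfies (C.1) and

$$\sum_{j\ge1}\sup_{\Omega_j}\big||\omega|^{2\tau}f_0(\omega)-1\big|<\infty. \tag{3.2}$$

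This covers the Matérn density $(\alpha^2+|\omega|^2)^{-\tau}$ for every $\alpha>0$. In that case $\sigma^2$ is the usual microergodic parameter, up to a known factor.

**Theorem 3.3.** *Let $\lambda_n=1$, assume (C.3) and (C.4), and let $0<\varepsilon<1/2$. Put*

$$b^*(\varepsilon)=\frac1{2\kappa}\log\frac1{1-2\varepsilon}.$$

*(a) If $b>b^*(\varepsilon)$, there is an estimator, not depending on $f_0$, such that*

$$\inf_{\sigma}P\Big\{\sup_{\mathbf Z:\,d_H(\mathbf Z,\mathbf Y)\le\varepsilon}\big|\log\hat\sigma_n(\mathbf Z)-\log\sigma\big|\le b/\ell_n\Big\}\to1 .$$

*(b) If $b<b^*(\varepsilon)$, no estimator has this property, even when $f_0$ is known.*

## 4. Examples

Throughout this section the domain is fixed and $0<\varepsilon<1/2$.

**Anisotropic Matérn fields.** Let $f=\sigma^2(\alpha^2+\omega^\top\Sigma\omega)^{-\nu-d/2}$ with $\det\Sigma=1$. Suppose that two such models differ in $(\sigma,\nu,\Sigma)$. Working with the smaller smoothness, (C.2) holds and $\Delta_j$ stays away from zero for large $j$. So the models are distinguishable, by Theorem 3.1 and Remark 3.1.

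If they differ only in $\alpha$, then $\Delta_j\asymp4^{-j}$ and they are not distinguishable. For $d>4$ the range can be estimated from clean data (Anderes, 2010). Any positive corrupted proportion destroys this.

**Nested structures.** Add to a Matérn field an independent one of smoothness $\nu'>\nu$. The classical integral (1.1) diverges when $\nu'\le\nu+d/4$. However, $\Delta_j\asymp4^{-j(\nu'-\nu)}$ is always summable. So the second component can never be detected consistently from corrupted data.

**The boundary.** Let $f'=f\,[1+\{\log(e+|\omega|)\}^{-a}]$ with $a>0$. The integral (1.1) diverges for every $a$. Under corruption the models are distinguishable exactly when $a\le1$.

## 5. Conclusion

Under a fixed proportion of arbitrary corruption, (1.2) takes the place of (1.1). The leading high-frequency behaviour of the spectrum remains identifiable for every proportion below one half, and this is the part that governs kriging. Corrections to it of lower polynomial order are lost.

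The results have three limitations. The procedures use optimal transport potentials, and we do not give a fast algorithm for them. The constant $\kappa$ is characterized as a limit, and we have no closed form for it. The impossibility results concern worst-case corruption, so more may be identifiable when the errors are independent of the field.

## Appendix A. Proofs

Unless stated otherwise, constants depend only on $d,\nu,A,K$. We use two published results repeatedly.

* *Kantorovich duality* (Villani, 2009, Theorem 5.10). There is a function $T$, 1-Lipschitz for $\rho_L$, with $ET(X_F)-ET(X_{F'})=N_L(F,F')$. It is invariant under $\mathcal P$, and its oscillation is at most one.
* *The Remez inequality* (Brudnyi and Ganzburg, 1973). For a nonzero $P\in\mathcal P$ and a cube $Q$, the set $\{x\in Q:|P(x)|\le t\sup_Q|P|\}$ has volume at most $Ct^{1/k}|Q|$.

### A.1. Auxiliary lemmas

Call a field *nondegenerate* if it has an independent stationary Gaussian summand with spectral density at least $c(1+|\omega|)^{-2\tau}$.

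**Lemma A.1.** *(a) Adding an independent field with $C^\infty$ paths to a nondegenerate field gives an equivalent law on any cube. In particular, two densities that satisfy (C.1) and agree outside a bounded set give equivalent laws there.*

*(b) Assume (C.4) and let $\beta>1$. For any coupling of two nondegenerate fields,*

$$\mathsf D_n(Y,Y')\le E\int\min\{1,2^{\beta\nu\ell_n}|Y-Y'|\}\,d\mu_n+o(1),$$

*uniformly over fields with the same constant $c$.*

*Proof.* (a) A smooth function on a cube extends to an element of $H^\tau(\mathbb R^d)$, so the Cameron–Martin theorem applies. For the second statement, write each field as a field with density $\min(f,f')$ plus an independent band-limited field.

(b) Put $b=2^{-\beta\nu\ell_n}$ and $r=2^{-\beta'\ell_n}$, where $1<\beta'<\beta$. Consider the sites with no neighbour within distance $r$. By (C.4), these are all but $o(n)$ of the sites.

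Given weights $a_i$ at these sites, let $h=\sum a_i\chi((\cdot-s_i)/r)$. Here $\chi$ is smooth, is supported in the ball of radius $1/2$, and has $\chi(0)=1$. Interpolation between integer orders gives $\|h\|_{H^\tau}^2\le Cr^{-2\nu}\sum a_i^2$. Since $\sum a_ih(s_i)=\sum a_i^2$, the Cauchy–Schwarz inequality shows that the stationary summand has covariance matrix at least $c'r^{2\nu}I$ at these sites.

So each field contains independent normal noise of variance $c'r^{2\nu}$ there. Adding further independent $N(0,b^2)$ noise at all sites moves it by at most $Cb^2r^{-2\nu}+o(1)=o(1)$ in $\mathsf D_n$. Given $Y$ and $Y'$, the two noisy values at $s_i$ can be made equal except with probability $\min\{1,|Y(s_i)-Y'(s_i)|/b\}$. ∎

In the next three lemmas, $F$ and $F'$ belong to $\mathcal F(A+1)$.

**Lemma A.2.** *Let $B$ range over finitely many dyadic cubes of equal side. If $T$ is bounded, continuous and invariant under $\mathcal P$, then $\operatorname{Var}\sum_BT(X_F^B)\le C\sum_B\operatorname{Var}T(X_F^B)$.*

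*Proof.* By rescaling, we may take the side to be one. We first show, for contrasts $\mu_B$ supported in $B$, that

$$\operatorname{Var}\sum_B\int X_F\,d\mu_B\le C\sum_B\operatorname{Var}\int X_F\,d\mu_B. \tag{A.1}$$

It suffices to take $F=1$, when the standard deviation is a multiple of the $\dot H^{-\tau}$ norm. Let $\chi_B$ be translates of a smooth cutoff that equals one on $B$ and is supported in $3B$. Split a Schwartz function $h$ as $h_0+h_1$, with frequencies inside and outside the unit ball respectively. Then

$$\sum_B\|\chi_Bh_1\|_{H^\tau}^2\le C\|h_1\|_{H^\tau}^2\le C\|h\|^2_{\dot H^\tau}.$$

Poincaré's inequality gives $P_B\in\mathcal P$ with $\|\chi_B(h_0-P_B)\|_{H^\tau}\le C\|\nabla^{k+1}h_0\|_{L^2(3B)}$. Since $k+1\ge\tau$, we obtain $\sum_B\|\chi_B(h-P_B)\|^2_{H^\tau}\le C\|h\|_{\dot H^\tau}^2$. Also $\int h\,d\mu_B=\int\chi_B(h-P_B)\,d\mu_B$. Now (A.1) follows by Cauchy–Schwarz and duality.

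Let $\Pi_B$ be the orthogonal projection onto the Gaussian space spanned by the contrasts in $B$. Inequality (A.1) says that $\sum_B\Pi_B\preceq C$. On the $q$th Wiener chaos, conditional expectation given these contrasts acts as $\Pi_B^{\otimes q}$ (Janson, 1997, Chapter 4). Moreover $\Pi_B^{\otimes q}\preceq\Pi_B\otimes I^{\otimes(q-1)}$. So the sum of the conditional expectations has norm at most $C$ on centred variables. This implies the claim. ∎

**Lemma A.3.** *If $F=F'$ on $\Omega_j$ for $-g<j\le L+g$, then $N_L(F,F')\le C2^{-g\min(\nu,1)}$.*

*Proof.* By comparing both functions with $\min(F,F')$, we may assume that $F'\ge F$. Then $X_{F'}=X_F+V_0+V_1$, with independent summands. The frequencies of $V_0$ are at most $2^{-g}$, and those of $V_1$ exceed $2^{L+g}$.

We may take $V_1$ stationary, with standard deviation at most $C2^{-\nu(L+g)}$. It contributes at most $C2^{-\nu g}$ to $N_L$.

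Next, $E|\nabla^{k+1}V_0|^2\le C4^{-g}$. Modulo $\mathcal P$, the restriction of $V_0$ to the unit cube therefore has an extension with expected $H^\tau$ norm at most $C2^{-g}$. By the Cameron–Martin theorem, adding $V_0$ changes the law modulo $\mathcal P$ by at most $C2^{-g}$ in total variation. ∎

From now on $\eta(g)=2^{-c_0g}$, where $c_0>0$ is a small constant and $g$ exceeds a large constant. In particular, the bound in Lemma A.3 is at most $\eta(g)$.

A *stage* is a triple of integers $(r,r',g)$ whose *length* $L=r'-r-2g$ is positive. Its *parents*, *windows* and *children* are the dyadic cubes of sides $2^{-r}$, $2^{-r-g}$ and $2^{-r'}$ respectively. Its *cost* is

$$w=N_L\big(F(2^{r+g}\cdot),F'(2^{r+g}\cdot)\big).$$

Given two functions $y,y'$, call a child *matched* if $|y-y'|\le\eta(g)2^{-\nu(r'-g)}$ on it. Let $x(Q)$ be the proportion of unmatched children of a parent $Q$.

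**Lemma A.4.** *Consider stages $(r_{i-1},r_i,g_i)$, $1\le i\le m$, with costs $w_i$. Put $\eta_i=\eta(g_i)$ and $\eta=\sum\eta_i$. Let $U_0$ be a finite union of parents of the first stage, and measure all volumes relative to $U_0$.*

*There are $\mathcal P$-invariant sets $\mathcal T,\mathcal T'$ of functions with $P(X_F\in\mathcal T)\geq1-\eta$ and $P(X_{F'}\in\mathcal T')\ge1-\eta$, for which the following holds. Take $y\in\mathcal T$ and $y'\in\mathcal T'$. Let $U_i$ be the union of the matched children of stage $i$ inside $U_{i-1}$, and let $\mathcal E=\{x\in U_0:|y-y'|\le2^{-\nu r_m}\}$. Then:*

*(a) At stage $i$, $\sum_Q|Q|\,(w_i-x(Q))_+\le5\eta_i$.*

*(b) The set $\mathcal E\setminus U_m$ is covered by dyadic cubes of side at least $2^{-r_m-\max g_i}$ with total volume at most $5\eta$.*

*(c) The set $\mathcal E$ is covered by such cubes with total volume at most $\prod_i(1-w_i)+10\eta$.*

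*Proof.* Put $b_i=2^{-\nu(r_i-g_i)}$ and $\xi_i=2^{-\nu g_i/2}$. Let $T_i$ be a Kantorovich potential for $w_i$. Call a parent $Q$ of stage $i$ *good* for $y$ if two conditions hold.

1. The average of $T_i(y^B)$ over the windows $B\subset Q$ is within $\eta_i$ of $ET_i(X_F^B)$.
2. On all but a proportion $\eta_i$ of the children of $Q$, the function $y$ is uniformly within $\xi_ib_i$ of an element of $\mathcal P$.

On a child, the expected uniform distance from $X_F$ to $\mathcal P$ is at most $C2^{-\nu r_i}=C\xi_i^2b_i$. By Lemma A.2 and Markov's inequality, $Q$ fails to be good for $X_F$ with probability at most

$$C2^{-dg_i}\eta_i^{-2}+C\xi_i\eta_i^{-1}\le\eta_i^2.$$

Let $\mathcal T$ consist of the functions for which, at each stage $i$, the parents that are not good have volume at most $\eta_i$. Then $P(X_F\in\mathcal T)\ge1-\eta$. Define $\mathcal T'$ in the same way from $F'$.

(a) Suppose that $Q$ is good for both $y$ and $y'$. Since $T_i$ is Lipschitz,

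$$w_i-2\eta_i\le\frac1{|Q|}\int_Q\min\{1,|y-y'|/b_i\}\le x(Q)+\eta_i .$$

The remaining parents have volume at most $2\eta_i$.

(b) Every point of $\mathcal E\setminus U_m$ lies in an unmatched child of some stage $i$. Put into the cover the parents that are not good for both functions, and the exceptional children in condition 2. At stage $i$ these have volume at most $4\eta_i$.

On any other unmatched child, $y-y'$ is within $2\xi_ib_i$ of some $P\in\mathcal P$, and so $\sup|P|\ge\eta_ib_i/2$ there. At points of $\mathcal E$ in this child, $|P|\le3\xi_ib_i$. Divide the child into cubes of relative side $2^{-g_i}$. On those that meet $\mathcal E$,

$$|P|\le(6\xi_i/\eta_i+C2^{-g_i})\sup|P|.$$

By the Remez inequality, their relative volume is at most $\eta_i$ when $c_0$ is small.

(c) Part (a) gives $|U_i|\le(1-w_i)|U_{i-1}|+5\eta_i$. Combine this with (b). ∎

We record two consequences. First, suppose that $r_0\ge0$ and $r_m\le\ell$. Since $\mathcal T'$ is $\mathcal P$-invariant, part (c) gives

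$$N_\ell(F,F')\ge1-\prod_i(1-w_i)-12\eta. \tag{A.2}$$

Second, suppose that $w_i\ge a\Psi(S_i)-\eta_i$ for some $a\in[0,1]$. The function $a\mapsto1-\prod(1-a\Psi(S_i))$ is concave and vanishes at zero. Hence

$$1-\prod_i(1-w_i)\ge a\Psi\Big(\sum_iS_i\Big)-\eta. \tag{A.3}$$

### A.2. Proofs of the main results

#### A.2.1. Proof of Proposition 3.1

By passing through $\max(f,f')$, we may assume that $f'\ge f$. Then $Y'$ has the law of $Y+V$, where $V$ is independent of $Y$ and has density $f'-f$.

Take a compactly supported orthonormal wavelet basis $(\psi_i)$, with levels $j(i)\ge0$ and with the scaling functions at level zero. Choose its smoothness and its number of vanishing moments to exceed $\tau+1$. Then $\|h\|^2_{H^{\pm\tau}}\asymp\sum_i4^{\pm j(i)\tau}\langle h,\psi_i\rangle^2$ (Meyer, 1992).

Put $e_i=c\,2^{-j(i)\tau}\psi_i$, and let the $g_i$ be independent standard normal variables. For small $c$, (C.1) shows that the covariance of $Y$ dominates that of $\sum g_ie_i$. So $Y$ has the law of $Y^\circ+\sum g_ie_i$ for an independent Gaussian field $Y^\circ$.

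Expand $V=\sum a_ie_i$, and let $r_i^2=\sum_{i'}\operatorname{Cov}(a_i,a_{i'})^2$. Apply the norm equivalence to the convolution of $\psi_i$ with the covariance function of $V$. With $j=j(i)$, this gives

$$r_i^2\le C4^{j\tau}\int(f'-f)^2(1+|\omega|)^{2\tau}|\hat\psi_i|^2\le C\sum_{m\ge0}\Delta_m^2\,4^{(j-m)\tau}\int_{\Omega_m^*}|\hat\psi_i|^2 .$$

Use $\tau>1/2$ for $m\ge j$, and the vanishing moments for $m<j$. It follows that $r_i\le C\sum_m2^{-|m-j|/2}\Delta_m$.

Enumerate the indices and put $z_i=g_i+a_i$. Given the earlier $z$'s, the variable $z_i$ has law $N(m_i,1+t_i)$ with $0\le t_i\le\operatorname{Var}a_i\le r_i$. The covariance matrix of the earlier $z$'s is at least the identity, so $Em_i^2\le r_i^2$.

At each step, couple this conditional law maximally with $N(0,1)$. This produces independent standard normal variables $\tilde g_i$ with $P(z_i\ne\tilde g_i)\le E|m_i|+t_i\le2r_i$. The fields $Y^\circ+\sum\tilde g_ie_i$ and $Y^\circ+\sum z_ie_i$ have the laws of $Y$ and $Y'$. A point lies in a bounded number of supports at each level, so a union bound completes the proof. ∎

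#### A.2.2. Proof of Proposition 3.2

Let $H(L;a,c,e,A')$ be the statement that

$$N_L(F,F')\ge a\Psi\Big(c\sum_{j\in I_L}\underline\delta_j-e\|v\|\Big)\quad\text{whenever }1/A\le F,F'\le A'.$$

We always have $a,c\le1$ and $A'\le A+1$, and we may assume that $0<\|v\|<\infty$.

*Step 1: a bound with polynomial loss.* We show that $H(L;1,c_L,c_L/L,A+1)$ holds for large $L$, with $c_L=L^{-C}$.

Fix $j\in I_L$ and a ball of radius $2^j/K$ in $\Omega_j$, with centre $2^j\omega_0$. Write $[u]$ for the unit mass at $u$, and put $u_0=\pi\omega_0/|\omega_0|^2$. For a fixed smooth bump $\chi$ supported in the unit ball, consider the contrast

$$\mu\ \propto\ ([0]-[u_0])^{*(k+1)}*\sum_{u\in L^{-4}\mathbb Z^d}\chi(u/L)\cos(\omega_0\cdot u)\,[u].$$

Normalize it so that $|\hat\mu|^2|\omega|^{-2\tau}$ is a probability density.

The weight $|1-e^{i\omega\cdot u_0}|^{2k+2}|\omega|^{-2\tau}$ is at most $C(1+|\omega|)^{-2\tau}$, and it is of order one near $\pm\omega_0$. By Poisson summation, the transform of the lattice sum consists of rapidly decaying peaks of width $1/L$ at the points $\pm\omega_0+2\pi L^4\mathbb Z^d$. Since $2\tau>d$, all but $L^{-3}$ of the probability lies within $1/K$ of $\pm\omega_0$. The number of atoms of $\mu$ and their sizes are bounded by a power of $L$.

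Define

$$\Gamma_x(y)=2^{j\nu}\int y(x+2^{-j}u)\,d\mu(u),\qquad T(y)=\int_{[1/4,3/4]^d}\cos\Gamma_x(y)\,dx.$$

Only points of the unit cube are used, because $j>\sqrt L$. Changing the value at one atom at a time shows that $T$ is $L^{C}$-Lipschitz for $\rho_L$.

The variable $\Gamma_x(X_F)$ is centred normal, with variance $\int|\hat\mu|^2|\omega|^{-2\tau}F(2^j\omega)\,d\omega\le A+1$. Compare $ET(X_F)$ with $ET(X_{F'})$, recall that $v$ is even, and optimize over the ball. This gives

$$N_L\ge L^{-C}\big(\underline\delta_j/2-L^{-3}\|v\|\big).$$

The largest $\underline\delta_j$ is at least $L^{-1}\sum_{I_L}\underline\delta_j$, which proves the claim.

*Step 2: combining stages.* Assume $H(L;a,c,e,A')$ with $L$ large, and let $L^3\le\ell\le L^9$. Put $g=\lceil\sqrt L\rceil$ and $\gamma=\exp(-L^{1/3})$. Use the stages $(r_{i-1},r_i,g)$ with $r_i=r_0+i(L+2g)$. Here $0\le r_0<L+2g$, and $m$ is the largest index with $r_m\le\ell$.

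For all but a proportion $CL^{-1/2}$ of the choices of $r_0$, a given $j\in I_\ell$ lies in one of the sets $r_{i-1}+g+I_L$. So we can choose $r_0$ such that these sets carry at least $(1-CL^{-1/2})\sum_{I_\ell}\underline\delta_j$.

At stage $i$, replace $F'$ by $F$ outside the octaves $r_{i-1}<j\le r_i$. Lemma A.3 and the hypothesis give

$$w_i\ge a\Psi\Big(c\sum_{j\in r_{i-1}+g+I_L}\underline\delta_j-e\sum_{r_{i-1}<j\le r_i}\delta_j\Big)-\eta(g). \tag{A.4}$$

By (A.2) and (A.3),

$$N_\ell(F,F')\ge a\Psi(S)-\gamma,\qquad S=c(1-CL^{-1/2})\sum_{j\in I_\ell}\underline\delta_j-e\|v\|.$$

*Step 3: removing the additive error.* Put $S'=S-2\ell\sqrt\gamma\,\|v\|$. We may assume that $S'>0$.

Suppose first that $\|v\|\ge1/(2\ell)$. Then $S\ge\sqrt\gamma$, so $\gamma\le2\sqrt\gamma\,\Psi(S)$. Hence

$$N_\ell(F,F')\ge(a-2\sqrt\gamma)\Psi(S'). \tag{A.5}$$

Now suppose that $\|v\|<1/(2\ell)$ and $F\le A'-2/\ell$. Choose an integer $M$ with $1/(2\ell)\le M\|v\|\le1/\ell$. Put $F_i=F+1/\ell+iv$ for $0\le i\le M$, so that $F\le F_i\le A'$.

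The pair $(F_i,F_{i+1})$ arises from $(F,F')$ by adding $F_i-F\ge0$ to both members. By (3.1) and the triangle inequality,

$$N_\ell(F_0,F_M)\le M\,N_\ell(F,F').$$

Inequality (A.5) applies to $(F_0,F_M)$, with $MS'\le1/\ell$ in place of $S'$. Since $x(1-x)\le\Psi(x)\le x$ for $x\ge0$, we obtain $N_\ell(F,F')\ge(a-2/\ell)\Psi(S')$. In both cases we have proved

$$H\big(\ell;\ a-2/\ell,\ c(1-CL^{-1/2}),\ e+2L^9\sqrt\gamma,\ A'-2/\ell\big).$$

*Step 4: iteration.* Start from Step 1 at a large $L_0$, and pass through $L_0^3,L_0^9,\dots$. One further step reaches any $\ell\ge L_0^3$. The changes in the four parameters are summable. If $L_0$ is large enough, their final values satisfy

$$a\ge1-\zeta,\qquad c\ge c_{L_0}/2,\qquad e\le2c_{L_0}/L_0\le\zeta c_{L_0}/2,\qquad A'\ge A.$$

The bound on $e$ uses that $\gamma$ decays faster than every power of $L$. This proves the proposition with $c=c_{L_0}/2$. ∎

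#### A.2.3. Proof of Theorem 3.1

Suppose that $\mathcal J<\infty$, so that $\sum\Delta_j<\infty$. Let $Y''$ have density $f$ on $|\omega|\le2^J$ and density $f'$ elsewhere. For large $J$, Proposition 3.1 gives $\mathsf D_n(Y,Y'')\le\varepsilon$ for all $n$. By Lemma A.1(a), tests that distinguish $Y$ from $Y'$ would also distinguish $Y$ from $Y''$. This contradicts (F2).

Suppose that $\mathcal J=\infty$. This part of the proof allows any $\lambda_n$. Adding an independent copy of $X$ to the two fields gives $X_F$ and $X_{F'}$, where $F=1+|\omega|^{2\tau}f$ and $F'=1+|\omega|^{2\tau}f'$. After enlarging $A$ and $K$, we have $F,F'\in\mathcal F(A)$ and $\underline\delta_j\ge\delta_j/K$ for $j\ge1$. The sums $S(t)=\sum_{1\le j\le2^t}\delta_j$ tend to infinity.

Fix $\zeta<\min\{1/(24K),(1-2\varepsilon)/3\}$. For large $t$, consider the stage $(2^{t-2},2^{t+2},2^{t-2})$. As in (A.4), Proposition 3.2 and Lemma A.3 show that its cost is at least $(1-\zeta)\Psi(cS_t)-\eta(2^{t-2})$, where

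$$S_t=K^{-1}\{S(t+1)-S(t)\}-\zeta\{S(t+2)-S(t-2)\}.$$

Summing over $t$ gives

$$\sum_{t=t_0}^{t_1}S_t\ge K^{-1}\{S(t_1+1)-S(t_0)\}-4\zeta S(t_1+2).$$

Since $S(t)\le C2^t$, there are infinitely many $t_1$ with $S(t_1+2)\le3S(t_1+1)$. Along these, the sum tends to infinity.

One residue class of $t$ modulo 4 carries at least a quarter of the sum, and its stages are consecutive. Apply Lemma A.4(c) and (A.3) to these stages, with a suitable large $t_1$. For $y\in\mathcal T$ and $y'\in\mathcal T'$, the set $\{y=y'\}$ is covered by dyadic cubes of total volume at most $2\zeta+11\eta$. Their sides are bounded below independently of $n$, and $\eta\to0$ as $t_0\to\infty$.

Take $t_0$ large. By (C.3), the site vectors of $\mathcal T$ and $\mathcal T'$ are at distance more than $2\varepsilon$ for all large $n$. By Fubini's theorem, we can fix a path of the added field for which the two failure probabilities sum to at most $2\eta$. Let $t_0$ grow slowly with $n$, and apply (F1). ∎

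#### A.2.4. Proof of Theorem 3.2

Proposition 3.1 and (C.2) give $\mathsf D_n(Y,Y')\le C\mathcal J$. The negative statement follows from (F2).

The case $\mathcal J=\infty$ was treated above, so let $0<\mathcal J<\infty$. Define $F$ and $F'$ as before. We have $\sum_{j\le0}\delta_j\le C\Delta_0$. The ball that (C.2) provides in $\Omega_0^*$ contains a smaller ball that lies in a single octave. Its radius and its distance from the origin are bounded below in terms of $K$. After enlarging $K$, it follows that

$$\sum_{j\in\mathbb Z}\underline\delta_j\ge c\mathcal J,\qquad\|v\|\le C\mathcal J .$$

Choose $\zeta<1-2\varepsilon_0$ small relative to these constants. Apply Proposition 3.2 to $F(2^{-q}\cdot)$ and $F'(2^{-q}\cdot)$ with $L=2q$. For a large fixed $q$, the stage $(-q-g,q+g,g)$ then has cost $w\ge(1-\zeta)\Psi(c\mathcal J)$, whatever the value of $g$. This exceeds $2\varepsilon$ when $\mathcal J>C\varepsilon$.

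Apply Lemma A.4 to this single stage, on the union of its parents inside $\mathcal D_n$. The omitted boundary contains $o(n)$ sites, because $\lambda_n\to\infty$. By (C.3), the two sets of site vectors are at distance at least $w-10\eta(g)-o(1)$. Let $g$ grow slowly with $n$, and conclude as in the previous proof. ∎

#### A.2.5. Proof of Proposition 3.3

*Step 1: the constant.* Let $\theta$ range over a bounded interval $(0,\theta_+]$, on which the constants may depend. Use Lemma A.3 with $g=L$ to restrict the perturbation to $3L$ octaves. After rescaling and removal of a common low-frequency summand, Proposition 3.1 applies. Together with Proposition 3.2, it gives for large $L$

$$\tfrac12\Psi(cL\theta)-\eta(L)\le W_L(\theta)\le CL\theta+\eta(L). \tag{A.6}$$

So $\phi(L)=L\,W_L(L^{-2})$ is eventually bounded above and away from zero.

Multiplying two functions by a number in $(0,1)$ does not increase $\rho_L$. Hence $W_L$ is subadditive in $\theta$. Subadditivity and (A.6) give

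$$W_L(\theta)\ge\theta L\{\phi(L)-C/L\}\ \text{ for }\theta\le L^{-3},\qquad W_\ell(\theta)\le\theta\ell\,\phi(\ell)+C/\ell. \tag{A.7}$$

For the first bound, split $L^{-2}$ into pieces of size $\theta$ and a remainder. For the second, split $\theta$ into pieces of size $\ell^{-2}$ and a remainder.

For $L^3\le\ell\le L^9$, use the stages of Section A.2.2 with $r_0=0$. There are $m=(\ell/L)\{1-O(L^{-1/2})\}$ of them, and each has cost $W_L(\theta)$. By (A.2),

$$W_\ell(\theta)\ge\Psi(mW_L(\theta))-\exp(-L^{1/3}). \tag{A.8}$$

Taking $\theta=\ell^{-2}$ gives $\phi(\ell)\ge\phi(L)-CL^{-1/2}$. By iteration this holds, with a larger $C$, for all $\ell\ge L^3$. Hence $\liminf\phi\ge\limsup\phi$, and we define $\kappa=\lim\phi(L)$.

*Step 2: the lower limit.* From now on take $L=\lfloor\ell^{1/5}\rfloor$. Use (A.7) when $\theta\le L^{-3}$, and (A.6) otherwise. For each $t>0$, this gives

$$\inf_{t/\ell\le\theta\le\theta_+}mW_L(\theta)\ge\kappa t-o(1). \tag{A.9}$$

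By (A.8), $\liminf W_\ell(\theta_\ell)\ge1-e^{-\kappa t}$.

*Step 3: the upper limit.* Fix an integer $M>\kappa t$, and write $\theta=\theta_\ell$. Glue nearly optimal couplings and add the corresponding polynomials. By (A.7), this gives functions $y_0,\dots,y_M$ such that $y_l$ has the law of $e^{-l\theta/M}X$ modulo $\mathcal P$, and

$$E\int_{[0,1]^d}\min\{1,2^{\nu\ell}|y_l-y_{l-1}|\}\le\kappa t/M+o(1).$$

Apply Lemma A.4 to each pair $(y_{l-1},y_l)$, and write $U_i^l$ and $x^l(Q)$ for the resulting objects. With probability tending to one, all these functions lie in their typical sets. Part (b) of the lemma gives $E|U_m^l|\ge1-\kappa t/M-o(1)$.

Every stage has cost at least $e^{-\theta}W_L(\theta/M)$. By (A.9), these costs have a common lower bound $u$ with $mu\to\kappa t/M$. Define the excess loss

$$e_l=\sum_{i=1}^m\ \sum_{Q\subset U^l_{i-1}}|Q|\,(x^l(Q)-u)_+\ \le1,$$

where $Q$ runs over the parents of stage $i$. We have $\sum_{Q\subset U_{i-1}^l}|Q|x^l(Q)=|U_{i-1}^l|-|U_i^l|$. So part (a) of the lemma gives, on the typical event,

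$$e_l\le1-(1+mu)|U_m^l|+5\eta .$$

Therefore $Ee_l\le(\kappa t/M)^2+o(1)$.

Let $U_i^*=\bigcap_lU_i^l$. Then

$$|U_{i-1}^*|-|U_i^*|\le Mu\,|U_{i-1}^*|+\sum_l\sum_{Q\subset U_{i-1}^l}|Q|\,(x^l(Q)-u)_+ .$$

Iterating gives $|U_m^*|\ge(1-Mu)^m-\sum_le_l$. Hence $E|U_m^*|\ge e^{-\kappa t}-(\kappa t)^2/M-o(1)$.

Put $\ell'=\ell-2L$. On $U_m^*$ every pair is matched at the last stage, so $|y_M-y_0|\le M\eta(g)2^{-\nu\ell'}$ there. It follows that

$$\limsup W_{\ell'}(\theta)\le1-e^{-\kappa t}+(\kappa t)^2/M.$$

Every large integer has the form $\ell'$, and $\ell'/\ell\to1$. Letting $M\to\infty$ completes the proof. ∎

#### A.2.6. Proof of Theorem 3.3

Let $Y_\infty$ be stationary with density $\min(1,|\omega|^{-2\tau})$. We take the representative $X=Y_\infty+G_0$, where $G_0$ is independent of $Y_\infty$ and has smooth paths.

**Part (a).** By rescaling the data, assume that $\sigma_-=1$. Choose $t\in(2b^*,2b)$, then $\beta<1$ and $\varepsilon'>\varepsilon$ with $1-e^{-\beta\kappa t}>2\varepsilon'$. Put $\ell=\lfloor\beta\ell_n\rfloor$, and use the stages of Section A.2.5. Let $\Sigma_n$ be a grid in $[\sigma_-,\sigma_+]$ with mesh $\ell_n^{-2}$ on the logarithmic scale.

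For each pair $\sigma,\sigma'\in\Sigma_n$, apply Lemma A.4 with $F=\sigma^2$ and $F'=\sigma'^2$. Each stage has cost at least $W_L(|\log(\sigma/\sigma')|)$. Let $\mathcal T_n$ be the set of site vectors of those functions $y$ for which $\sigma y\in\mathcal T$ and $\sigma'y\in\mathcal T'$ for every pair. There are $O(\ell_n^4)$ pairs, and $\eta$ decays faster than every power of $\ell_n$. So the site vector of $X$ lies in $\mathcal T_n$ with probability tending to one.

By Lemma A.4(c), (A.9) and (C.3), for large $n$,

$$d_H(\sigma\mathcal T_n,\sigma'\mathcal T_n)>2\varepsilon'\quad\text{if }\sigma,\sigma'\in\Sigma_n\text{ and }|\log(\sigma/\sigma')|\ge t/\ell_n. \tag{A.10}$$

Consider the field with density $f_0$ on $|\omega|\le2^J$ and density $|\omega|^{-2\tau}$ elsewhere. Its law is equivalent to that of $X$, by Lemma A.1(a). Its $\mathsf D_n$ distance from $Y_0$ tends to zero as $J\to\infty$, uniformly in $n$, by Proposition 3.1 and (3.2). Hence $E\,d_H(\mathbf Y_0,\mathcal T_n)\to0$.

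Also $\mathsf D_n(Y_0,e^\theta Y_0)\to0$ uniformly over $|\theta|\le\ell_n^{-2}$. To see this, change the frequencies below $2^{3\ell_n}$ by Proposition 3.1, at cost $O(1/\ell_n)$. The remaining frequencies have standard deviation $O(2^{-3\nu\ell_n})$, so Lemma A.1(b) applies with exponent 2 in place of $\beta$.

Now form the set

$$\hat\Sigma=\{\sigma\in\Sigma_n:V(\mathbf Z;\sigma\mathcal T_n)\ge1-\varepsilon'\}.$$

With probability tending to one, uniformly in the true value, this set contains the grid point nearest to that value for every admissible $\mathbf Z$. By (A.10), its logarithmic diameter is less than $t/\ell_n$. Let $\hat\sigma_n$ be the geometric mean of its two extreme points, or $\sigma_-$ if it is empty. The error is then at most $t/(2\ell_n)+\ell_n^{-2}\le b/\ell_n$.

**Part (b).** Choose $t\in(2b,2b^*)$, so that $1-e^{-\kappa t}<2\varepsilon$. Put $\theta=t/\ell_n$. An estimator with the stated property would distinguish $Y_0$ from $e^{-\theta}Y_0$. We derive a contradiction, using a small $\zeta>0$.

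Choose $\beta>1$ close to one and a large integer $a$. Rescale Proposition 3.3 to the cube $[0,2^a]^d$, with $\ell=\lceil\beta\ell_n\rceil+a$. This gives a coupling $(y,y')$ of $X$ and $e^{-\theta}X$, and a random $P\in\mathcal P$, for which the average of

$$\min\{1,2^{\beta\nu\ell_n}|y-y'-P|\}$$

over the cube has expectation at most $1-e^{-\kappa t}+\zeta+o(1)$.

Replace $P$ by zero whenever this average exceeds $1-\zeta$, at an extra cost of at most $\zeta$. Otherwise $|y-y'-P|\le1$ on a proportion at least $\zeta$ of the cube. By the Remez inequality, $P$ is now bounded in probability.

Translate $y$ and $y'+P$ by an independent uniform vector in $[0,2^a-1]^d$, and restrict them to the unit cube. Their laws modulo $\mathcal P$ do not change. The expected average over the sites is at most $(1-2^{-a})^{-d}$ times the expected average over the large cube. For large $a$, it is at most $1-e^{-\kappa t}+3\zeta+o(1)$.

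The two translated functions differ from copies of $X$ and $e^{-\theta}X$ by polynomials that are bounded in probability. Add $R\Pi$ to both, where $\Pi$ is an independent standard Gaussian element of $\mathcal P$. For a large fixed $R$, their laws are then within $\zeta+o(1)$ in total variation of those of $X^*=X+R\Pi$ and $e^{-\theta}X^*$. Lemma A.1(b) gives

$$\limsup\mathsf D_n(X^*,e^{-\theta}X^*)\le1-e^{-\kappa t}+5\zeta .$$

Finally, let $Y^*$ be obtained from $X^*$ by replacing the density of $Y_\infty$ with $f_0$ on $|\omega|>2^J$. For large $J$, Proposition 3.1 gives $\mathsf D_n(X^*,Y^*)\le\zeta$. So, when $\zeta$ is small,

$$\limsup\mathsf D_n(Y^*,e^{-\theta}Y^*)\le1-e^{-\kappa t}+7\zeta<2\varepsilon .$$

The law of $Y^*$ does not depend on $n$, and it is equivalent to that of $Y_0$ by Lemma A.1(a). The estimator would therefore also distinguish $Y^*$ from $e^{-\theta}Y^*$. This contradicts (F2). ∎
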